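# Splits Are Slow: Linear Lower Bounds for Relaxations of the Linear Ordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how much the standard linear program for the linear ordering problem must be strengthened before its integrality gap drops appreciably below 2. Our main result is that for every $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, the gap is at least $2-\epsilon$ after adding *every* valid inequality on at most $\delta n$ vertices and then applying $\lfloor\delta n\rfloor$ rounds of *all* split cuts. Both linear bounds are optimal up to the constant. The resulting relaxation implies all the fence and Möbius ladder constraints considered by Newman and Vempala. For inequalities of bounded support, the best previous bound was $n^{\gamma(\epsilon)}$, due to Charikar, Makarychev and Makarychev. We also strengthen their Sherali–Adams lower bound by adding constraints of much larger support.

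## 1 Introduction

An instance of the *linear ordering* problem assigns a nonnegative weight to each ordered pair of $n$ vertices. The goal is to order the vertices so that the pairs pointing forward have maximum total weight. Any ordering or its reverse collects half of the weight, so a relaxation with integrality gap 2 certifies no more, in the worst case, than the total weight does.

Newman and Vempala [10] asked whether the known facets of the linear ordering polytope [7] give a better relaxation. They proved that the gap remains 2 with all fence constraints and with the $k$-Möbius ladder constraints for $k\le7$. For all $k$-Möbius ladders they proved a lower bound of $33/17$. Charikar, Makarychev and Makarychev [3] later showed that the gap is at least $2-\epsilon$ after $n^{\gamma}$ rounds of Sherali–Adams, for a small $\gamma=\gamma(\epsilon)>0$. Their theorem rules out every family of constraints of support at most $n^\gamma$.

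For maximum cut, gaps of $2-\epsilon$ are known to survive Chvátal–Gomory cuts of large rank [15] and linearly many Lovász–Schrijver rounds [13]. On the algorithmic side, beating the factor 2 for linear ordering by a constant is Unique-Games-hard [8], and a proof of the Unique Games Conjecture has been announced [11]. That hardness concerns polynomial time and does not settle the power of the much larger relaxations studied here.

We define these relaxations in Section 2. In Section 3 we prove three lower bounds.

- **Local constraints.** Add all valid inequalities on at most $k$ vertices. If $q=n/k$ exceeds an absolute constant, the gap is at least $2-O((\log\log q)^2/\log q)$ (Theorem 1). This raises the support bound from $n^\gamma$ to $\delta n$.
- **Split cuts.** For large $n$, the gap $2-\epsilon$ survives all inequalities on $\delta n$ vertices followed by $\lfloor\delta n\rfloor$ rounds of split cuts, with unrestricted coefficients and support (Theorem 2). This is our main result. Split cuts include Chvátal–Gomory cuts and lift-and-project cuts. An exponential lower bound follows for branch-and-cut with variable branching and cuts of this rank.
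- **Sherali–Adams.** For $n/k$ large in terms of $\epsilon$, the gap $2-\epsilon$ survives the combination of $(n/k)^\gamma$ Sherali–Adams levels, all inequalities on $k$ vertices, and $\lfloor\gamma k\rfloor$ Chvátal–Gomory rounds (Theorem 3). The case $k=3$ is the bound of [3]. We do not claim a linear bound for Sherali–Adams itself.

The new ingredient is a fractional solution that equals exactly $1/2$ on all pairs beyond a constant distance in a sparse random graph. Percolation gives a solution whose bias decays with distance, and the difficulty is to remove its tail without losing feasibility on large sets. Since orderings can be reversed, the linear ordering polytope is centrally symmetric, so distributions can be combined with *negative* coefficients. This lets us adapt the truncation argument for Schur multipliers on trees due to Haagerup [9] and Bożejko and Picardello [2] (see also [12]).

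In Section 4 we show that neither linear bound in Theorem 2 can be improved by more than a constant factor.

## 2 LP Relaxations

### 2.1 The Standard Relaxation and Its Strengthenings

Let $V$ be a set of $n$ vertices. The standard relaxation, called $LP_2$ in [10], is
$$x_{uv}+x_{vu}=1,\qquad x_{uv}+x_{vw}+x_{wu}\le2,\qquad x_{uv}\ge0 .$$
Its integer points are the orderings, and $P$ denotes their convex hull. Every point of $LP_2$ satisfies $x(C)\le|C|-1$ for each directed cycle $C$ [10, Lemma 1]. The *gap* of a relaxation $K\supseteq P$ is the supremum of $\max_K w\cdot x/\max_P w\cdot x$ over nonzero $w\ge0$.

For $k\ge3$, let $L_k\subseteq LP_2$ consist of the points whose restriction to any set of at most $k$ vertices is a convex combination of orderings of that set. Equivalently, $L_k$ is defined by all valid inequalities on at most $k$ vertices. Let $SA_r$ consist of the points for which the distributions on sets of size at most $r$ can also be chosen consistently under restriction. A point of $SA_{2t+3}$ survives $t$ Sherali–Adams rounds on $LP_2$, because each lifted constraint involves at most $2t+3$ vertices.

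Using the equations, we write linear forms in the variables $x_{uv}$ with $u<v$ only. The *Chvátal–Gomory (CG) closure* of $K$ adds $a\cdot x\le\lfloor b\rfloor$ whenever $a$ is integral and $a\cdot x\le b$ holds on $K$. The *split closure* [5] is
$$\bigcap_{a,\,b\text{ integral}}\operatorname{conv}\{x\in K:\ a\cdot x\le b\ \text{ or }\ a\cdot x\ge b+1\}.$$
It is contained in the CG closure. Both operations are monotone in $K$ and keep its integer points. A *round* is one application of a closure.

### 2.2 Fences and Möbius Ladders

Take distinct vertices $a_1,b_1,\dots,a_k,b_k$. The *$k$-fence* has the arcs $(b_i,a_i)$ and $(a_i,b_j)$ for $i\ne j$, and its constraint bounds their total value by $k^2-k+1$. For odd $k$, the *$k$-Möbius ladder* has the arcs $(b_i,a_i)$ and $(a_i,b_{i\pm1})$, with indices modulo $k$. Its constraint bounds their total value by $3k-(k+1)/2$. We record that these constraints have small rank.

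**Lemma 1.** *All $k$-fence and $k$-Möbius ladder constraints hold after $\lceil\log_2n\rceil$ CG rounds on $LP_2$.*

*Proof.* For a ladder, add the constraints of its $k$ four-cycles $b_ia_ib_{i+1}a_{i+1}$ and the upper bounds on the $2k$ arcs $(a_i,b_{i\pm1})$. This bounds twice its value by $5k$. Halve and round down.

A fence constraint is equivalent to $A-B\le1$, where $A=\sum_ix_{b_ia_i}$ and $B=\sum_{i\ne j}x_{b_ja_i}\ge0$. For $k=2$ this is a cycle constraint. For $k\ge3$, averaging over the subfences of order $s=\lfloor k/2\rfloor+1$ gives
$$A-B\le A-\tfrac{s-1}{k-1}B\le \tfrac ks<2.$$
So one further round yields the $k$-fence constraint. Since $s-1=\lceil(k-1)/2\rceil$, a total of $\lceil\log_2(k-1)\rceil$ rounds suffices. □

### 2.3 The Ordering Norm

We identify $x$ with the skew-symmetric matrix $y_{uv}=2x_{uv}-1$, with zero diagonal. Reversing an ordering negates its matrix, and swapping two consecutive vertices changes just one pair. Hence, on any finite vertex set, the convex hull of the orderings is the unit ball of a norm $\|\cdot\|$ on skew-symmetric matrices.

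Write $y[S]$ for a principal submatrix and $\circ$ for the entrywise product. Put $\|y\|_k=\max_{|S|\le k}\|y[S]\|$, so that $L_k=\{y:\|y\|_k\le1\}$.

**Lemma 2.**

*(a) Restriction does not increase the norm. If $y$ vanishes between the blocks of a partition, its norm is the largest norm of a block. In particular, zeroing all entries between the blocks of a partition does not increase the norm.*

*(b) Suppose all entries of $y$ have absolute value at most $\theta$. If $y$ is supported on a matching, then $\|y\|\le\theta$. If each row has at most $\Lambda$ nonzero entries, then $\|y\|\le2\Lambda\theta$.*

*(c) If $y_{uv}=z_{f(u)f(v)}$ for a map $f$ and a skew-symmetric $z$, then $\|y\|\le\|z\|$.*

*Proof.* (a) Orderings restrict to orderings. Conversely, random orderings of the blocks can be concatenated in a uniformly random order, which gives mean zero between blocks.

(b) The first claim follows from (a). For the second, greedily partition the support into at most $2\Lambda$ matchings.

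(c) Order the fibers of $f$ by a distribution representing $z/\|z\|$, and order each fiber uniformly at random. □

The next lemma follows the approach of Singh and Talwar [15]: a small move toward the center protects a point from cuts of large support.

**Lemma 3.** *Let $K$ be a polytope with $P\subseteq K\subseteq LP_2$, let $y\in K\cap L_k$, and let $8t\le k$. Then $(1-8t/k)y$ survives $t$ CG rounds on $K$.*

*Proof.* We may assume $t\ge1$. It suffices to show that $y'=(1-8/k)y$ survives one round, since $y'\in L_k$, every closure is convex and contains $0$, and $(1-8/k)^t\ge1-8t/k$.

Let $a\cdot x\le b$ hold on $K$, with $a$ integral. If the support of $a$ touches at most $k$ vertices, the value of $a\cdot x$ at $y'$ is an average of values at orderings. It is therefore at most $\lfloor b\rfloor$.

Otherwise, a minimal edge cover of the support graph is a disjoint union of stars with at least $k/2$ edges. Let $z$ be supported on these edges, with $z_{uv}=\operatorname{sign}a_{uv}$ for $u<v$. Split each star according to the sign seen from its center. Each part is realized by placing the center first or last and ordering the leaves at random, so $\|z\|\le2$. Hence $y'+(4/k)z\in K$. Adding $(4/k)z$ raises $a\cdot x$ by at least 1, so the value at $y'$ is at most $b-1<\lfloor b\rfloor$. □

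## 3 Augmented LP Relaxations

### 3.1 The Example Graph

We use the following uniform law of large numbers [16, Theorem 8.3.23]. For a set system of VC dimension $v\ge1$ and $t$ independent samples from any distribution, the expected maximum difference between the empirical and true measures of a set is at most $C_0\sqrt{v/t}$. Here $C_0$ is an absolute constant.

The sets of forward pairs of orderings have VC dimension less than $n$. Indeed, any $n$ ordered pairs contain a cycle of the underlying multigraph, and no ordering increases all the way around that cycle. So for $t$ independent, identically distributed arcs,
$$\mathbb E\max_\pi\big|\text{fraction of the sample forward in }\pi-\Pr[\text{an arc is forward in }\pi]\big|\le C_0\sqrt{n/t}.\tag{1}$$

In the rest of Section 3, paths, cycles, degrees and distances ignore orientation. The next two lemmas are versions of the local sparsity and path decomposition arguments of [1, 3].

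**Lemma 4.** *There is an absolute constant $C_1$ with the following property. For integers $d\ge100$, $g\ge3$ and $n\ge d^{3g}$, some oriented graph $G$ with $n$ vertices and $m\ge n$ arcs satisfies:*

1. *the maximum degree is at most $d^2$ and the girth exceeds $g$;*
2. *every set of $s$ vertices, $1\le s\le nd^{-3g}$, spans fewer than $(1+1/g)s$ arcs;*
3. *every ordering has at most $(1/2+C_1/\sqrt d)m$ forward arcs.*

*Proof.* Sample $dn$ independent uniform ordered pairs of distinct vertices. With $t=\lceil(1+1/g)s\rceil$, the probability that property 2 fails at size $s$ is at most
$$\binom ns\binom{dn}t\Big(\frac sn\Big)^{2t}\le\Big[e^2d\Big(\frac{eds}n\Big)^{1/g}\Big]^s\le\Big(\frac{e^2}d\Big)^s.$$
These bounds sum to less than $1/10$.

Delete every arc with an endpoint of degree above $d^2$, and one arc from every cycle of length between 2 and $g$. An endpoint of a given arc meets at most $2d$ other arcs in expectation. By Markov's inequality, the first rule therefore deletes at most $4n$ arcs in expectation. The expected number of short cycles is at most $\sum_{j=2}^g(3d)^j\le n$. So with probability at least $3/4$, at most $20n$ arcs are deleted.

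By (1), with probability at least $3/4$, no ordering has more than $(1/2+4C_0/\sqrt d)dn$ forward sampled arcs. Some outcome satisfies all three events. It has $m\ge(d-20)n$, which gives property 3. □

We give the arcs of $G$ weight 1 and all other pairs weight 0. Throughout, $D$ is a positive integer and $\sigma\in(0,1)$, with
$$g\ge12D,\qquad\sigma^D\le1/2,\qquad k_0:=nd^{-4g}.$$
By the girth bound, two vertices are joined by at most one path of at most $D$ edges.

**Lemma 5.** *Every subgraph $H$ of $G$ on at most $nd^{-3g}$ vertices has a random subforest $F$, on the same vertex set, that contains each path of $H$ with $j\le D$ edges with probability exactly $\sigma^j$.*

*Proof.* We induct on the number of edges and ignore isolated vertices. If some vertex has degree one, apply induction without its edge, and keep that edge independently with probability $\sigma$.

Otherwise we claim that $H$ contains a path $Q$ of $4D$ edges whose interior vertices have degree two in $H$. Suppose not. By the girth bound, no component is a cycle. Suppressing the vertices of degree two gives a multigraph with $s'$ vertices and $m'\ge3s'/2$ edges, each representing fewer than $4D$ edges of $H$. If $H$ has $s$ vertices and $m_H\ge s$ edges, then
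$$m_H-s=m'-s'\ge m'/3\ge m_H/(12D)\ge s/g.$$
This contradicts Lemma 4.

Divide $Q$ into consecutive segments $Q_1,\dots,Q_4$ of $D$ edges each. Within each segment, keep edges independently with probability $\sigma$. Couple the choices for $Q_1$ and $Q_3$ so that these two segments are never both kept whole, which is possible because $2\sigma^D\le1$. Let this coupled pair, the choices for $Q_2$ and $Q_4$, and the inductive forest for $H-E(Q)$ be mutually independent.

A cycle that uses an edge of $Q$ uses all of $Q$, so the result is a forest. A path of at most $D$ edges cannot use edges of both $Q_1$ and $Q_3$, since it would then also contain $Q_2$ or $Q_4$. Its edges outside $Q$ form a single subpath. The probability that it survives is therefore $\sigma^j$. □

### 3.2 Local Constraints

We begin with forests. Let $I_j$ be the 0/1 matrix of the pairs at distance exactly $j$. The next lemma is an analogue, for the ordering norm, of the Bożejko–Picardello inequality [2], and it uses their decomposition by ancestors. The bound does not depend on the size or the degrees of the forest.

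**Lemma 6.** *On any finite forest, $\|y\circ I_j\|\le6j\|y\|$ for all skew-symmetric $y$ and all $j\ge1$.*

*Proof.* Attach an infinite ray to each component. Let $f_a(u)$ be the vertex reached from $u$ by $a$ steps toward infinity, and let $E_{ab}(u,v)$ indicate that $f_a(u)=f_b(v)$.

If the routes from $u$ and $v$ first meet after $a_0$ and $b_0$ steps, then $a_0+b_0=\operatorname{dist}(u,v)$. Moreover, $E_{ab}(u,v)=1$ exactly when $a-a_0=b-b_0\ge0$. Thus $J_j=\sum_{a+b=j}E_{ab}$ indicates the distances $j,j-2,j-4,\dots$. It follows that $I_j=J_j-J_{j-2}$, where $J_{-1}=0$.

Label each vertex $u$ independently by $f_a(u)$ or $f_b(u)$, each with probability $1/2$. Off the diagonal, the matrix indicating equal labels has mean $(E_{aa}+E_{bb}+E_{ab}+E_{ba})/4$. By Lemma 2(a), entrywise multiplication by this mean, by $E_{aa}$, or by $E_{bb}$ does not increase the norm. Hence
$$\|y\circ(E_{ab}+E_{ba})\|\le(4+1+1)\|y\|.$$
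Summing over $a+b=j$ and halving gives $\|y\circ J_j\|\le3(j+1)\|y\|$. Finally, $3(j+1)+3(j-1)=6j$. □

The *rise* of a path is the number of arcs it traverses forward minus the number it traverses backward. Every oriented forest has an integer height function $\eta$ such that the path from $u$ to $v$ has rise $\eta(v)-\eta(u)$.

A *rule* is a real function $\varphi(j,h)$ that is odd in $h$. For a subgraph $H$ of $G$, define $Y_H^\varphi(u,v)=\varphi(j,h)$ if $H$ has a path from $u$ to $v$ with $j$ edges, $1\le j\le D$, and rise $h$. All other entries are zero.

**Lemma 7.** *Let $\psi(j,h)=\sigma^{-j}\varphi(j,h)$. If $\|Y_F^\psi\|\le M$ for every subforest $F$ of $G$, then $\|Y_H^\varphi\|_{k_0}\le M$ for every subgraph $H$ of $G$.*

*Proof.* Let $|S|\le k_0$. At most $k_0d^{2D+2}\le nd^{-3g}$ vertices of $H$ lie within distance $D$ of $S$. Apply Lemma 5 to the subgraph of $H$ that they induce. By uniqueness of short paths, $Y_H^\varphi[S]=\mathbb E\,Y_F^\psi[S]$. □

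We now define the fractional solution. For $0<\mu\le1/20$, set
$$\sigma=1-\mu,\qquad D=\lceil(6/\mu)\ln(1/\mu)\rceil,\qquad d=\lceil\mu^{-2}\rceil.\tag{2}$$

**Assignment Rule:** $\ y^H=(1-3\mu)\,Y_H^\varphi$, where $\varphi(j,h)=\sigma^{2j}\operatorname{sign}h$.

**Lemma 8.** *For every subgraph $H$ of $G$, we have $\|y^H\|_{k_0}\le1-2\mu$. Every arc $(u,v)$ of $H$ has $y^H_{uv}\ge1-5\mu$.*

*Proof.* On a forest $F$, the matrix $Z_{uv}=\operatorname{sign}(\eta(v)-\eta(u))$ has norm at most 1. Keep each edge independently with probability $\sigma$, and zero the entries between the resulting components. Taking the mean shows that $\|\sum_{j\ge1}\sigma^jZ\circ I_j\|\le1$.

The matrix $Y_F^\psi$ is this sum restricted to $j\le D$. By Lemma 6 and $\sigma^D\le\mu^6$,
$$\|Y_F^\psi\|\le1+6\sum_{j>D}j\sigma^j\le1+6\sigma^D(D+2)/\mu^2\le1+\mu .$$
Lemma 7 gives the first claim. The second is $(1-3\mu)\sigma^2\ge1-5\mu$. □

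**Theorem 1.** *There are absolute constants $C$ and $q_0$ such that, whenever $k\ge3$ and $q=n/k\ge q_0$, the gap of $L_k$ is at least*
$$2-C\frac{(\ln\ln q)^2}{\ln q}.$$
*The same bound holds after $\lfloor k/\ln q\rfloor$ CG rounds on $L_k$.*

*Proof.* Use (2) with $g=12D$. Then $\ln d^{4g}=O(\mu^{-1}\ln^2(1/\mu))$. Taking $\mu=C_2(\ln\ln q)^2/\ln q$, for a large constant $C_2$, ensures that $d^{4g}\le q$. So Lemma 4 applies and $k\le k_0$.

By Lemmas 8 and 3, the point $(1-8/\ln q)y^G$ survives the stated rounds. Its objective value is $(1-O(\mu))m$, while no ordering has value above $(1/2+C_1\mu)m$. □

Taking $k=\lfloor\sqrt n\rfloor$ and using Lemma 1 gives a rate for the relaxations of [10].

**Corollary 1.** *With all $k$-fence and $k$-Möbius ladder constraints imposed together, $LP_2$ has gap at least $2-O((\log\log n)^2/\log n)$.*

### 3.3 Split Cuts

As in other rank lower bounds [4, 13], we construct a family of points in which each member is protected from one round by nearby members. In our family, some vertices have been moved to the two ends of the ordering, and the rest carry a slight perturbation of the assignment rule. The main task is to stop these perturbations from accumulating.

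Fix $\mu$ and the parameters (2), and let $\Lambda=d^{2D+2}$. Choose an integer $R>D$ so large that $\kappa=(1-D/R)^{-1}$ satisfies $2\Lambda(\kappa^5-1)\le\mu$. Set
$$g=18R,\qquad N=\frac{k_0}{36R\,d^{4R+2}}.$$
The ratio $N/n$ is a positive constant depending only on $\mu$. Assume $n$ is large enough that $N\ge1$, and take $G$ from Lemma 4. By Lemmas 8 and 2(b), every subgraph $H$ and every symmetric matrix $\lambda$ with entries in $[1,\kappa^5]$ satisfy
$$\|\lambda\circ y^H\|_{k_0}\le1-\mu.\tag{3}$$

Call $S\subseteq V$ *closed* if every path of at most $9R$ edges with both ends in $S$ has all its vertices in $S$. Put
$$\Phi(S)=\big(1+\tfrac1{9R}\big)|S|-|E(G[S])|.$$
Call $S$ *$c$-small* if $|S|\le36Rc$ and $\Phi(S)\le2c$.

**Lemma 9.** *If $S$ is $c$-small and $c'=c+|W|\le N$, then $S\cup W$ lies in a closed $c'$-small set.*

*Proof.* The set $S\cup W$ is $c'$-small. While the current set is not closed, some path has its ends in the set and all its $j$ interior vertices outside, where $1\le j<9R$. Add those vertices. This adds at least $j+1$ edges, so $\Phi$ decreases.

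The new set $S'$ has at most $36Rc'+9R\le k_0$ vertices. Lemma 4 gives $|S'|\le18R\,\Phi(S')\le36Rc'$, so $S'$ is again $c'$-small. The set grows at each step, so the process ends. □

For $X\subseteq V$, define the *allowance*
$$\ell_X(u)=\max\{0,\ 4-\operatorname{dist}_G(u,X)/R\},$$
with $\ell_\emptyset=0$. A point $y$ is a *state of cost $c$*, where $0\le c\le N$, if there are sets $S\subseteq X\subseteq V$ with the following properties. We call $U=V\setminus X$ the *free set*.

- **(S1)** $S$ is closed and $c$-small. Every vertex of $X$ is joined to $S$ by a path in $G[X]$ of at most $2R$ edges.
- **(S2)** On all pairs that meet $X$, $y$ agrees with some ordering of $V$ in which $U$ is an interval.
- **(S3)** $y[U]=\lambda\circ y^{G[U]}$, where $\lambda$ is symmetric and $1\le\lambda_{uv}\le\kappa^{\ell_X(u)}$ for all $u,v\in U$.

The point $y^G$ is a state of cost 0. By (S1) and the degree bound, $|X|\le|S|d^{4R+2}\le k_0$. By (S2), (S3) and (3), every state lies in $L_{k_0}$.

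**Lemma 10.** *Let $y$ be a state of cost $c$ with free set $U$. Let $W\subseteq U$ with $c+|W|\le N$, and let $z$ be skew-symmetric and supported on $W\times W$, with $\|z\|\le\mu$. Then $y+z$ is a convex combination of states of cost $c+|W|$ whose free sets lie in $U\setminus W$.*

*Proof.* We may assume $W\neq\emptyset$. Take $S'\supseteq S\cup W$ from Lemma 9, and put $T=S'\cap U$. Choose $s$ uniformly from $\{R,\dots,2R-1\}$. Let $B$ be the set of vertices within distance $s$ of $T$ *in the graph $G[U]$*. Put $X'=X\cup B$ and $U'=U\setminus B$. Then $S'$ and $X'$ satisfy (S1) with cost $c+|W|$. In particular $|B|\le k_0$, and also $W\subseteq B$.

*The decomposition.* Suppose $u,v$ are joined in $G[U]$ by a path of at most $D$ edges. Let $p_{uv}$ be the probability that this path lies wholly in $B$ or wholly in $U'$. For other pairs let $p_{uv}=1$. The distance to $T$ varies by at most $D$ along the path, so $p_{uv}\ge1-D/R=1/\kappa$. Moreover, $p_{uv}=1$ unless both $u$ and $v$ are within distance $3R$ of $T$ in $G[U]$.

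Set $\lambda'_{uv}=\lambda_{uv}/p_{uv}\in[1,\kappa^5]$. Then, with $\oplus$ denoting a block-diagonal sum,
$$y[U]=\mathbb E\big[(\lambda'\circ y^{G[B]})\oplus(\lambda'\circ y^{G[U']})\big].$$
By (3), the matrix $\lambda'\circ y^{G[B]}+z[B]$ has norm at most 1, so it is the mean of a random ordering of $B$. Place $B$, in this order, immediately before or immediately after $U'$ according to an independent fair coin. Keep the entries that meet $X$, and use $\lambda'\circ y^{G[U']}$ on $U'$. The resulting random point satisfies (S2) and has mean $y+z$.

*The allowance.* It remains to verify (S3). Since $\ell_{X'}\ge\ell_X$, it is enough to show that
$$\ell_{X'}(u)\ge\ell_X(u)+1$$
for every $u\in U'$ within distance $3R$ of $T$ in $G[U]$. There are two cases.

(i) *$\operatorname{dist}_G(u,X)\ge4R$.* Then $\ell_X(u)=0$, and $\ell_{X'}(u)\ge1$ because $T\subseteq X'$.

(ii) *$\operatorname{dist}_G(u,X)<4R$.* Take a shortest path from $u$ to $X$, and let $b$ be its last vertex in $U$. There is a walk in $G[U]$ from $T$ through $u$ to $b$ with fewer than $7R$ edges. Hence there is a path in $G[U]$ from $T$ to $b$ with fewer than $7R$ edges. Extend it by one edge into $X$, and then inside $X$ to $S$ using (S1). The result is a path of at most $9R$ edges with both ends in $S'$. As $S'$ is closed, $b\in T$.

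Since $u\notin B$, the original shortest path has more than $R$ edges between $u$ and $b$. Its vertex $R$ steps before $b$ lies in $B$. Thus $\operatorname{dist}_G(u,X')\le\operatorname{dist}_G(u,X)-R$, as required. □

**Lemma 11.** *Let $M=\lceil2/\mu\rceil$. Let $Q$ be a face of the cube $0\le x\le1$, possibly the whole cube, and let $K_i$ be the result of $i$ split rounds on $L_{k_0}\cap Q$. Every state in $Q$ of cost at most $N-2Mi$ belongs to $K_i$.*

*Proof.* We have already seen the case $i=0$. Assume the claim for $i$, and let $y\in Q$ be a state of cost at most $N-2M(i+1)$. Then $y\in K_i$. Fix integral $a,b$. We may assume that $b<a\cdot x<b+1$ at $y$, as otherwise this split does not remove $y$.

Whenever $y$ is a convex combination of points of the cube with positive coefficients, all those points lie in $Q$. So all states used below lie in $Q$. Take a maximal matching among the pairs inside $U$ on which $a$ is nonzero.

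**Case 1: the matching has fewer than $M$ pairs.** Let $W$ be its vertex set, and apply Lemma 10 with $z=0$. The resulting states lie in $K_i$ by induction. In each of them, every pair in the support of $a$ has an endpoint outside the free set. So $a\cdot x$ is an integer, and the state lies on one side of the split.

**Case 2: the matching has at least $M$ pairs.** Keep $M$ of them, and let $W$ be their vertex set. Let $z$ be supported on these pairs, with $z_{uv}=\mu\operatorname{sign}a_{uv}$ for $u<v$. Then $\|z\|\le\mu$. By Lemma 10, induction and convexity, both $y+z$ and $y-z$ lie in $K_i$. They change $a\cdot x$ by at least $\mu M/2\ge1$ in opposite directions. Hence they lie on the two sides of the split, and $y$ is their midpoint.

In both cases the split does not remove $y$. Therefore $y\in K_{i+1}$. □

**Theorem 2.** *For every $\epsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $n$, the relaxation obtained by $\lfloor\delta n\rfloor$ split rounds on $L_{\delta n}$ has gap at least $2-\epsilon$. This gap is attained on an unweighted graph whose degrees are bounded in terms of $\epsilon$.*

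*Proof.* Choose $\mu$ so that $(1-4\mu)/(1/2+C_1\mu)\ge2-\epsilon$, and let $\delta=N/(4Mn)$. Then $L_{k_0}\subseteq L_{\delta n}$. By Lemma 11 and monotonicity, $y^G$ survives the stated rounds. Its objective value is at least $(1-3\mu)m$, and no ordering has value above $(1/2+C_1\mu)m$. □

**Corollary 2.** *For the same $\delta$ and graph, consider a tree that branches on single variables. Bound each node by applying $\lfloor\delta n\rfloor$ split rounds to $L_{\delta n}$ with that node's variables fixed. If every leaf is infeasible or has bound less than $2-\epsilon$ times the optimum, then the tree has at least $2^{\lfloor\delta n\rfloor}$ leaves.*

*Proof.* In any state, at most $k_0d^2\le\mu m$ arcs meet $X$. So every state has objective value at least $(1-4\mu)m$. By Lemma 11, a node whose face contains a state of cost at most $N/2$ is not a leaf.

We claim that a node containing a state of cost at most $N/2-2h$ has at least $2^h$ leaves in its subtree. This is trivial for $h=0$. For $h\ge1$, induct on the size of the subtree. If the branching variable $x_{uv}$ is integral in the state, one child contains the same state. Otherwise $u,v$ are free, and Lemma 10 with $W=\{u,v\}$ and $z=0$ gives a state in each child, of cost larger by 2. This proves the claim. Apply it at the root with $h=\lfloor N/4\rfloor$. □

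### 3.4 Sherali–Adams Constraints

The local distributions in Lemma 8 need not agree on intersections. To obtain consistency, we combine Lemmas 6 and 7 with a device from [3]: Gaussian rounding of a matrix whose small principal submatrices are positive semidefinite.

For complex $\zeta$ with $|\zeta|\le1$, let $\xi,\xi'$ be jointly circular complex Gaussians with unit variances and $\mathbb E\,\bar\xi\xi'=\zeta$. Taking arguments in $[0,2\pi)$, define
$$\Theta(\zeta)=\mathbb E\operatorname{sign}(\arg\xi'-\arg\xi).$$

**Lemma 12.** *We have $\Theta(\bar\zeta)=-\Theta(\zeta)$ and $|\Theta(\zeta)|\le2|\zeta|$. If $\omega=e^{2\pi i/p}$ with $p\ge3$, then $\Theta(\zeta)\to1-2/p$ as $\zeta\to\omega$.*

*Proof.* Exchanging $\xi$ and $\xi'$ gives the first claim, and hence $\Theta(0)=0$. The second is trivial for $|\zeta|\ge1/2$. For smaller $|\zeta|$, the relative entropy of the pair from an independent pair is $-\ln(1-|\zeta|^2)\le2|\zeta|^2$, and Pinsker's inequality applies.

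For the third, write $\xi'=\zeta\xi+\sqrt{1-|\zeta|^2}\,\xi''$ with $\xi''$ independent of $\xi$, and use dominated convergence. In the limit, the argument increases by $2\pi/p$ and wraps around with probability $1/p$. □

**Theorem 3.** *For every $\epsilon>0$ there are $\gamma>0$ and $q_0$ with the following property. If $k\ge3$ and $q=n/k\ge q_0$, then $\lfloor\gamma k\rfloor$ CG rounds on $L_k\cap SA_{\lfloor q^\gamma\rfloor}$ leave a gap of at least $2-\epsilon$.*

*Proof.* Fix a small $\mu\le1/20$. Put $d=\lceil\mu^{-2}\rceil$, $p=\lceil1/\mu\rceil$ and $\omega=e^{2\pi i/p}$. Choose $\rho\in(0,1)$ with $\Theta(\rho^2\omega)\ge1-3\mu$. Then choose $\sigma\in(\rho,1)$ so close to 1 that
$$24p\sum_{j\ge1}j\rho^j(\sigma^{-j}-1)\le\mu .$$
Let $D=\lfloor\ln q/(96\ln d)\rfloor$ and $g=12D$. Then $d^{4g}\le\sqrt q$, so $k_0\ge\max\{k,\sqrt q\}$. For large $q$, the assumptions of Section 3.1 hold. We use the rule
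$$\varphi(j,h)=\Theta(\rho^{j+1}\omega^h),\qquad Y=Y_G^\varphi.$$

For a forest $F$ and $0<\tau<1$, let $A_F^\tau(u,v)=\tau^{\operatorname{dist}_F(u,v)}\omega^{\eta(v)-\eta(u)}$, where $\tau^\infty=0$. Keeping each edge with probability $\tau$ expresses $A_F^\tau$ as a mean of block-diagonal matrices with positive semidefinite blocks of rank one. So it is positive semidefinite, with unit diagonal.

(i) *Local constraints.* On a forest $F$, take Gaussians with covariances $\mathbb E\,\bar\xi_u\xi_v$ given by $\rho A_F^\rho+(1-\rho)\mathrm{Id}$, and order the vertices by argument. This shows that
$$\Big\|\sum_{j\ge1}Z_j\circ I_j\Big\|\le1,\qquad\text{where } Z_j(u,v)=\varphi(j,\eta(v)-\eta(u)).$$
The matrix $Z_j$ depends only on heights modulo $p$, and its entries have absolute value at most $2\rho^j$. Lemma 2(b,c) gives $\|Z_j\|\le4p\rho^j$, and Lemma 6 gives $\|Z_j\circ I_j\|\le24pj\rho^j$. Since $Y_F^\psi=\sum_{j=1}^{D}\sigma^{-j}Z_j\circ I_j$, for large $q$ we obtain
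$$\|Y_F^\psi\|\le1+\mu+24p\sum_{j>D}j\rho^j\le1+2\mu.$$
By Lemma 7, $Y/(1+2\mu)\in L_k$.

(ii) *Consistency.* Put $\tau=\rho/\sigma<1$. Choose $\gamma\in(0,\mu]$, depending only on $\mu$, so that $\tau^D\le q^{-2\gamma}$ for all large $q$. Let $r=\lfloor q^\gamma\rfloor\le k_0$.

Define a Hermitian matrix $\Gamma$ with unit diagonal as follows. If $G$ has a path from $u$ to $v$ with $j$ edges, $1\le j\le D$, and rise $h$, set $\Gamma_{uv}=\rho^{j+1}\omega^h$. Set the other entries to zero.

For $|S|\le r$, take the random forest $F$ from the proof of Lemma 7, with $H=G$. The event that a given short path survives contributes $\sigma^j\tau^j\omega^h=\rho^j\omega^h$ to the corresponding entry of $\mathbb EA_F^\tau$. In every other event the two vertices are at distance more than $D$ in $F$. Hence $\Gamma[S]$ differs entrywise by at most $\tau^D$ from
$$\rho\,\mathbb EA_F^\tau[S]+(1-\rho)\mathrm{Id}.$$
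For large $q$ we have $r\tau^D\le1-\rho$, so $\Gamma[S]$ is positive semidefinite.

Order $S$ by the arguments of Gaussians with covariance $\Gamma[S]$. Ties have probability zero. These distributions are consistent under restriction and have mean $Y[S]$. Thus $Y\in SA_r$.

Since $SA_r$ is convex and contains 0, we have $Y/(1+2\mu)\in L_k\cap SA_r$. By Lemma 3, the point $(1-8\gamma)Y/(1+2\mu)$ survives $\lfloor\gamma k\rfloor$ CG rounds. Its objective value is $(1-O(\mu))m$, with an absolute implied constant. Lemma 4 completes the proof once $\mu$ is small enough. □

## 4 Upper Bounds on the Gap

We finish by showing that the orders of growth in Theorem 2 are correct. The support of an inequality cannot exceed $n$ vertices, and part (a) below shows that $\delta$ must tend to zero with $\epsilon$. Part (b) shows that $O(n/\epsilon^2)$ split rounds already reduce the gap to $1+\epsilon$, although the relaxation has $\Theta(n^2)$ variables.

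**Theorem 4.** *(a) For integers $3\le k\le n$, the gap of $L_k$ is at most $2-(k-1)/(2n)$.*

*(b) After $t\ge1$ split rounds on $LP_2$, the gap is at most $1+2C_0\sqrt{n/t}$.*

*Proof.* Normalize the total weight to 1, and let $\mathrm{OPT}\ge1/2$ be the integral optimum.

(a) Let $y\in L_k$ have objective value $v\le1$. Partition $V$ at random into $\lfloor n/k\rfloor$ blocks of size $k$ and a remainder. At least half of the vertices lie in full blocks. So every pair shares a block with the same probability $p\ge(k-1)/(2n)$. By Lemma 2(a), $py\in P$. Hence $\mathrm{OPT}\ge(1-p)/2+pv\ge(1+p)v/2$, and the gap is at most $2/(1+p)\le2-p$.

(b) Let $x$ survive $t$ rounds, and sample $t$ arcs independently according to $w$. Splitting on their variables in turn writes $x$ as a convex combination of points of $LP_2$ that are integral on the sample. At each such point, the cycle constraints force the sampled arcs of value 1 to be acyclic. So the average of $x$ over the sample is at most the largest fraction of the sample that one ordering makes forward. Taking expectations and using (1) gives $w\cdot x\le\mathrm{OPT}+C_0\sqrt{n/t}$. □

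The rate in Theorem 1 is also close to optimal when $k\le n^{1-\Omega(1)}$. The minimum weight of a feedback arc set is at most $\beta=O(\log n\log\log n)$ times its fractional value [14, 6]. If $LP_2$ has value $1-\tau$, it follows that $\mathrm{OPT}\ge\max\{1/2,\,1-\beta\tau\}$. So the gap of $LP_2$ is already at most $2-\Omega(1/\beta)$. In this range, Theorem 1 therefore determines the difference between 2 and the gap of $L_k$ to within a factor of $O((\log\log n)^3)$.

## References

1. S. Arora, B. Bollobás, L. Lovász and I. Tourlakis, Proving Integrality Gaps without Knowing the Linear Program, *Theory of Computing*, 2, 2006, 19–51.
2. M. Bożejko and M. A. Picardello, Weakly Amenable Groups and Amalgamated Products, *Proceedings of the AMS*, 117, 1993, 1039–1046.
3. M. Charikar, K. Makarychev and Y. Makarychev, Integrality Gaps for Sherali–Adams Relaxations, *Proceedings of STOC*, 2009.
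4. V. Chvátal, W. Cook and M. Hartmann, On Cutting-Plane Proofs in Combinatorial Optimization, *Linear Algebra and its Applications*, 114/115, 1989, 455–499.
5. W. Cook, R. Kannan and A. Schrijver, Chvátal Closures for Mixed Integer Programming Problems, *Mathematical Programming*, 47, 1990, 155–174.
6. G. Even, J. Naor, B. Schieber and M. Sudan, Approximating Minimum Feedback Sets and Multicuts in Directed Graphs, *Algorithmica*, 20, 1998, 151–174.
7. M. Grötschel, M. Jünger and G. Reinelt, Facets of the Linear Ordering Polytope, *Mathematical Programming*, 33, 1985, 43–60.
8. V. Guruswami, R. Manokaran and P. Raghavendra, Beating the Random Ordering is Hard: Inapproximability of Maximum Acyclic Subgraph, *Proceedings of FOCS*, 2008.
9. U. Haagerup, An Example of a Nonnuclear C\*-Algebra, Which Has the Metric Approximation Property, *Inventiones Mathematicae*, 50, 1978/79, 279–293.
10. A. Newman and S. Vempala, Fences Are Futile: On Relaxations for the Linear Ordering Problem, *Proceedings of IPCO*, 2001.
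11. OpenAI, The Unique Games Theorem, preprint, September 2026, github.com/openai/math.
12. N. Ozawa, Weak Amenability of Hyperbolic Groups, arXiv:0704.1635.
13. G. Schoenebeck, L. Trevisan and M. Tulsiani, Tight Integrality Gaps for Lovász–Schrijver LP Relaxations of Vertex Cover and Max Cut, *Proceedings of STOC*, 2007.
14. P. D. Seymour, Packing Directed Circuits Fractionally, *Combinatorica*, 15, 1995, 281–288.
15. M. Singh and K. Talwar, Improving Integrality Gaps via Chvátal–Gomory Rounding, *Proceedings of APPROX*, 2010.
16. R. Vershynin, *High-Dimensional Probability*, first edition, Cambridge University Press, 2018.
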